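\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{restate}[1]{\par\bigskip\noindent{\bf #1.}\itshape}{\par}

\newcommand{\bel}[1]{[#1]}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Off}{\mathrm{Off}}
\newcommand{\K}{\mathcal{K}}

\title{The Price of the Extended Harper Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract} The Harper Identity obtains the result of contracting $A$ by intersecting the prior beliefs with those held after revision by $\neg A$. Its obvious extension to iterated change also intersects the beliefs held after further revisions. Booth and Chandler showed that this extension trivialises AGM theory, and replaced it with weaker principles. In this paper we keep it, and determine how much of AGM can be kept with it. We work with finite propositional languages and arbitrary belief states, assume the preferential and Darwiche--Pearl postulates, and compare hereditary constraints on single-step revision, imposed across all such languages. If the identity covers {\em one} further revision, a constraint is compatible with it iff it admits all interval orders. If it covers {\em all} sequences of revisions, a constraint is compatible with it iff it admits all partial orders. The strongest compatible constraints are thus Disjunctive Rationality and Weak Disjunctive Rationality, respectively. At each finite depth from two onwards there is no strongest compatible constraint, although among classes of partial orders only the full class is compatible. Finally, if states are identified with partial orders and revision treats worlds symmetrically, the depth-two identity forces lexicographic revision, and so entails the Darwiche--Pearl postulates.
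\end{quote}

\section{Introduction}

In the single-step theory of belief change \cite{agm}, contraction needs no separate treatment. By the Harper Identity \cite{harper}, the beliefs that survive contraction by $A$ are the ones that are held now and would still be held after revision by $\neg A$. For iterated change, where the postulates of Darwiche and Pearl \cite{dp} supply a baseline theory of revision, one would like a definition of the same kind.

There is an obvious candidate: after contracting by $A$ and then undergoing some revisions, the agent believes just what she would have believed after those revisions whether or not she had first revised by $\neg A$. Booth and Chandler \cite{bc16} formulated this `Extended Harper Identity' for one further revision and proved that, given AGM, it excludes quite ordinary belief states. They therefore moved to weaker principles, which characterise their TeamQueue combinators. Later work has stayed on this path. It has connected one of these combinators with rational closure \cite{bc19} and carried the method over to parallel contraction \cite{cb25}, while setting the identity itself aside.

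The conflict can also be resolved in the other direction. AGM requires plausibility to be a total preorder, and this requirement has been relaxed for independent reasons. There are theories of belief change based on semiorders \cite{pw,rr}, interval orders \cite{rott,bv} and partial orders \cite{km,blp}. Which of them can accommodate the identity? Is there a strongest theory that can? As far as we know, these questions have not been addressed.

Below, we answer them for finite languages, under the preferential and Darwiche--Pearl postulates (Section 3). For one further revision, the identity costs exactly the step from total preorders to interval orders (Section 4). For arbitrary sequences, it costs exactly the step to all partial orders (Section 5). The main work lies in proving that the latter cost is unavoidable for {\em every} revision operator, whatever information its belief states may store. At the intermediate depths there is no strongest theory, but within the semantics of partial orders the full cost is already due at depth two (Section 6). We then show that, for symmetric operators on partial orders, the identity characterises lexicographic revision (Section 7), and close with some open questions. All proofs are in the appendix.

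\section{Preliminaries}

Let $L$ be a finitely generated propositional language and $W$ its set of worlds. We identify each sentence with its set of models. A belief state $\Psi$ is a primitive object that determines a deductively closed belief set $\bel{\Psi}$. There is a revised state $\Psi*B$ for each consistent $B$ and a contracted state $\Psi\div A$ for each non-tautologous $A$. If $\sigma$ is a finite sequence of consistent sentences, $\Psi*\sigma$ is the result of revising by its members in turn.

We write $c_\Psi(S)$ for the set of models of $\bel{\Psi*S}$, with the convention that $c_\Psi(\varnothing)=\varnothing$. The {\em preferential postulates} are:
\begin{tabbing}
XXXXXXX\=\kill
(P0) \> $c_\Psi(W)$ is the set of models of $\bel{\Psi}$\\[0.1cm]
(P1) \> If $S\neq\varnothing$, then $\varnothing\neq c_\Psi(S)\subseteq S$\\[0.1cm]
(P2) \> If $S\subseteq T$, then $c_\Psi(T)\cap S\subseteq c_\Psi(S)$\\[0.1cm]
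(P3) \> If $c_\Psi(T)\subseteq S\subseteq T$, then $c_\Psi(S)\subseteq c_\Psi(T)$
\end{tabbing}
They say that conditional beliefs form a consistency-preserving preferential consequence relation \cite{klm}. They retain all the AGM revision postulates except AGM$*$4 and AGM$*$8, of which P3 is a weakening. A {\em system} is a non-empty set of states, closed under $*$ and $\div$, that satisfies P0--P3. A {\em DP system} also satisfies the postulates of \cite{dp}:
\begin{tabbing}
XXXXXXX\=\kill
(C$*$1) \> If $S\subseteq B$, then $c_{\Psi*B}(S)=c_\Psi(S)$\\[0.1cm]
(C$*$2) \> If $S\cap B=\varnothing$, then $c_{\Psi*B}(S)=c_\Psi(S)$\\[0.1cm]
(C$*$3) \> If $c_\Psi(S)\subseteq B$, then $c_{\Psi*B}(S)\subseteq B$\\[0.1cm]
(C$*$4) \> If $c_\Psi(S)\cap B\neq\varnothing$, then $c_{\Psi*B}(S)\cap B\neq\varnothing$
\end{tabbing}
We do not assume that $c_\Psi$ determines $\Psi$. Revision may depend on the whole history of the agent, and may treat different worlds differently.

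Partial orders will always be strict, with more plausible worlds lower. A state is {\em ordered} if $c_\Psi(S)=\min(\prec,S)$ for some partial order $\prec$ on $W$ and all $S$. An {\em interval order} is given by intervals $[l(w),r(w)]$, with $u\prec v$ iff $r(u)<l(v)$ \cite{fishburn}. The strict part of a total preorder ({\em tpo}) is the case in which the intervals are points. Given P0--P3, representability by a tpo \cite{km}, by an interval order \cite{freund,rott,bv} and by a partial order \cite{freund} are respectively equivalent to:
\begin{tabbing}
XXXXXXX\=\kill
(AGM$*$8) \> If $\neg B\notin\bel{\Psi*A}$, then $\mathrm{Cn}(\bel{\Psi*A}\cup\{B\})\subseteq\bel{\Psi*(A\wedge B)}$\\[0.1cm]
(DR) \> $\bel{\Psi*(A\vee B)}\subseteq\bel{\Psi*A}\cup\bel{\Psi*B}$\\[0.1cm]
(WDR) \> $\bel{\Psi*(A\vee B)}\subseteq\mathrm{Cn}(\bel{\Psi*A}\cup\bel{\Psi*B})$
\end{tabbing}
The last two are known as Disjunctive Rationality and Weak Disjunctive Rationality.

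For $k\in\{0,1,2,\ldots,\omega\}$, the Extended Harper Identity of {\em depth} $k$ is:
\begin{tabbing}
XXXXXXX\=\kill
(EHI$_k$) \> $\bel{(\Psi\div A)*\sigma}=\bel{\Psi*\sigma}\cap\bel{(\Psi*\neg A)*\sigma}$ for all finite $\sigma$ of length at most $k$
\end{tabbing}
EHI$_0$ is the Harper Identity and EHI$_1$ is the principle rejected in \cite{bc16}. We abbreviate $\Psi\div\neg X$ to $\Psi/X$. For $k\geq1$, EHI$_k$ then says that
\[
c_{(\Psi/X)*\sigma}=c_{\Psi*\sigma}\cup c_{\Psi*X*\sigma}\qquad\text{whenever }|\sigma|<k,
\]
where the union is taken pointwise. So $/X$ can be read as an {\em optional} revision by $X$.

\section{What the identity costs}

To ask for the strongest theory that tolerates the identity, we need a range of theories to compare. A {\em choice structure} is a finite non-empty set $V$ with a function $c$ on its subsets satisfying P1--P3 and $c(\varnothing)=\varnothing$. Its {\em restriction} to a non-empty $U\subseteq V$ retains the values of $c$ on subsets of $U$. We identify a finite partial order with the structure given by $\min(\prec,\cdot)$.

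\begin{definition}
A {\em constraint} is a hereditary class $\K$ of choice structures, that is, one closed under isomorphism and restriction. It is {\em $k$-compatible} iff, for every finitely generated language, there is a DP system satisfying EHI$_k$ in which (i) every tpo on $W$ represents some state and (ii) $(W,c_\Psi)\in\K$ for every state $\Psi$.
\end{definition}

Smaller constraints are stronger. AGM$*$8, DR and WDR all define constraints, as does representability by a semiorder. Our main result is:

\begin{theorem}\label{main}
Let $\K$ be a constraint.
\begin{itemize}
\item[(a)] $\K$ is $0$-compatible iff it contains all finite tpos.
\item[(b)] $\K$ is $1$-compatible iff it contains all finite interval orders.
\item[(c)] $\K$ is $\omega$-compatible iff it contains all finite partial orders.
\item[(d)] For $2\leq k<\omega$, there is no smallest $k$-compatible constraint. If $\K$ contains only partial orders, however, it is $k$-compatible iff it contains all finite ones.
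\end{itemize}
\end{theorem}

A strongest compatible constraint thus exists at exactly three depths, $0$, $1$ and $\omega$, where it is given by AGM$*$8, DR and WDR. Part (a) is familiar and is included for comparison. Part (b) locates the boundary of Booth and Chandler's triviality result. It shows, for instance, that retreating to semiorders is not enough.

The theorem also settles which postulates of the usual form can be retained. Call a {\em rule} any Boolean combination of statements `$C\in\bel{\Psi*B}$', where $B$ and $C$ are compounds of universally quantified sentence variables and each input $B$ is false when all the variables are false. Rational Monotony, DR and Negation Rationality \cite{lm} have this form. The structures satisfying a rule form a constraint.

\begin{corollary}\label{rules}
Over finitely generated languages, a rule is $1$-compatible iff it follows from the preferential postulates and DR. It is $\omega$-compatible iff it follows from the preferential postulates alone.
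\end{corollary}

One part of the cost should be made explicit. Given EHI$_0$, the contraction postulate AGM$\div$3 (if $A\notin\bel{\Psi}$, then $\bel{\Psi\div A}=\bel{\Psi}$) amounts to AGM$*$4. In the systems below it holds at states represented by tpos, but not at all states. By \cite[Proposition 2]{bc16}, this cannot be avoided.

\section{One further revision: interval orders}

The lower bound at depth one needs only inputs with a single model. Revising by $\{w\}$ supplies the right endpoint of an interval, and revising optionally by $\{w\}$ supplies the left one.

\begin{proposition}\label{intlow}
In a system satisfying C$*$2 and EHI$_1$, every interval order on $W$ represents some state.
\end{proposition}

For the converse, let the states be assignments of intervals to worlds. Given an input $B$, let $M$ be the set of minimal $B$-worlds, $e$ the least right endpoint of a $B$-world and $z$ a number below all current endpoints. To form $\Psi/B$, move the left endpoint of each member of $M$ to $z$. To form $\Psi*B$, do the same, and also move to $z$ the right endpoint of each $B$-world whose right endpoint is $e$. On tpos, this revision is Boutilier's natural revision \cite{boutilier}.

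\begin{proposition}\label{intup}
These operations define a DP system that satisfies EHI$_1$.
\end{proposition}

\begin{example}
Give $pq$ the point $0$, both $p\bar q$ and $\bar pq$ the point $1$, and $\bar p\bar q$ the point $2$. This is a state of the kind excluded by the triviality result of \cite{bc16}. Contraction by $p$ stretches the interval of $\bar pq$ to $[-1,1]$. That world is now incomparable with both $pq$ and $p\bar q$, although $pq\prec p\bar q$.
\end{example}

\section{Arbitrary sequences: partial orders}

Now let the states be the partial orders on $W$, and write $\pred(v)$ for the set of worlds below $v$. The {\em lexicographic system} is given by:
\[
\begin{array}{lll}
 & v\in B & v\notin B\\[0.1cm]
\pred_{\Psi*B}(v)\quad & \pred_\Psi(v)\cap B\quad & \pred_\Psi(v)\cup B\\[0.1cm]
\pred_{\Psi/B}(v) & \pred_\Psi(v)\cap B & \pred_\Psi(v)
\end{array}
\]
Neither operation is new. The first is lexicographic revision \cite{nayak}, which is applied to orderings that need not be total in \cite{blp,vb}. The second is the strict-order version of van Benthem and Liu's `suggestion' upgrade \cite{vbl}: contracting by $A$ deletes every comparison that favours an $A$-world over a $\neg A$-world.

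\begin{proposition}\label{lex}
The lexicographic system is a DP system that satisfies EHI$_\omega$.
\end{proposition}

\begin{example}
Contracting the chain $w\prec x\prec y\prec z$ by $\{w,x\}$ leaves only $w\prec x$ and $y\prec z$. This is not an interval order.
\end{example}

One might hope that a more conservative operator would keep the states within a smaller class. None does. Say that a partial order $Q$ {\em occurs} in a system if it is isomorphic to a restriction of $(W,c_\Psi)$ for some state $\Psi$.

\begin{theorem}\label{univ}
For every $n$ there is a number $f(n)$ such that, in every system with at least $f(n)$ worlds that satisfies C$*$1--C$*$3 and EHI$_\omega$, every partial order with $n$ elements occurs.
\end{theorem}

The difficulty is that these postulates guarantee very little movement. Revision by $B$ promotes the best $B$-worlds, and may promote the others by any amount or not at all.

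The proof turns the absence of $Q$ into a means of control. If $Q$ is missing, every sufficiently long chain can be made to act as a {\em barrier}: once a suitable part of it is added to the input, no world above the chain can overtake a world below it. By EHI$_\omega$, a block of contractions creates many branches, all of which receive the same later inputs. With barriers, we can store one bit of information about the branch in the position of a world, and compute new bits from old ones. A bit may have no definite value in some branches, and we compensate for this with widely separated thresholds. The resulting circuit arranges $n$ worlds so that the comparisons common to all branches are exactly those of $Q$.

\section{The depths in between}

If all states are ordered, two further revisions already force the conclusion of Theorem \ref{univ}, and few worlds are needed.

\begin{theorem}\label{two}
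Suppose that a system with at least $2n+4$ worlds satisfies C$*$1--C$*$3 and EHI$_2$, and that all its states are ordered. Then every partial order with $n$ elements occurs in it.
\end{theorem}

Without the assumption that states are ordered, no single finite depth forces all partial orders to occur. Write $A\ll B$ for $\neg B\in\bel{\Psi*(A\vee B)}$ and consider the following rule, a variant for longer chains of the Ferrers condition on interval orders \cite{fishburn}:
\begin{tabbing}
XXXXXXX\=\kill
(F$_k$) \> If $A_i\ll A_j$ and $B_i\ll B_j$ for all $0\leq i<j\leq k$, then $A_0\ll B_k$ or $B_0\ll A_k$
\end{tabbing}
It fails in the partial order made up of two unrelated chains of $k+1$ elements each.

\begin{theorem}\label{finite}
For $1\leq k<\omega$, the rule F$_k$ is $k$-compatible.
\end{theorem}

So at each finite depth $k\geq2$ one can keep WDR, or keep F$_k$, but not both.

\section{A characterisation of lexicographic revision}

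So far the Darwiche--Pearl postulates have been assumptions. If states are identified with partial orders, they can be derived. Call revision {\em neutral} if it commutes with all permutations of $W$.

\begin{theorem}\label{unique}
Consider a system whose states are exactly the partial orders on $W$, each representing its own function $c_\Psi$. It has neutral revision and satisfies EHI$_2$ iff it is the lexicographic system.
\end{theorem}

Earlier results that single out lexicographic revision, alone \cite{glaister} or together with natural and restrained revision \cite{cb19}, concern tpos and use forms of independence of irrelevant alternatives. Theorem \ref{unique} assumes neither such a principle nor any of C$*$1--C$*$4. Under its hypotheses, depth two also implies every greater depth.

\section{Conclusions}

Under the preferential and Darwiche--Pearl postulates, the Harper Identity can be extended to iterated change in its literal form. The strongest constraint that survives is DR if the identity covers one further revision, and WDR if it covers them all. This makes precise the choice that the triviality result presents. One can keep tpos and approximate the identity, as the TeamQueue combinators do. Or one can keep the identity and accept that retracting a belief may leave an agent unable to compare some possibilities.

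Three questions remain. First, for $2\leq k<\omega$ we have not described all the $k$-compatible constraints, only those consisting of partial orders. Second, our bound $f(n)$ is more than doubly exponential, whereas the bound for ordered states is linear, and we do not know whether a large gap is necessary. Third, we have considered only finitely generated languages.

\section*{Appendix}

\begin{restate}{Theorem \ref{main}}
A constraint is $0$-, $1$- or $\omega$-compatible iff it contains, respectively, all finite tpos, interval orders or partial orders. For $2\leq k<\omega$ there is no smallest $k$-compatible constraint, and the only one consisting of partial orders is the class of all finite partial orders.
\end{restate}
\begin{proof}
We use the results proved below. For (a), necessity follows from clause (i) of Definition 1 and closure under restriction. For sufficiency, take lexicographic revision on tpos, and let $\Psi/X$ put $c_\Psi(W)\cup c_\Psi(X)$ in the lowest rank, leaving the order of the other worlds unchanged.

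Since constraints are hereditary and the language can be arbitrarily large, (b) follows from Propositions \ref{intlow} and \ref{intup}, (c) from Theorem \ref{univ} and Proposition \ref{lex}, and the second claim of (d) from Theorem \ref{two} and Proposition \ref{lex}. By Proposition \ref{lex} and Theorem \ref{finite}, a smallest $k$-compatible constraint would contain only partial orders satisfying F$_k$. For $2\leq k<\omega$ this contradicts the second claim of (d).
\end{proof}

\begin{restate}{Corollary \ref{rules}}
A rule is $1$-compatible iff it follows from the preferential postulates and DR, and $\omega$-compatible iff it follows from the preferential postulates.
\end{restate}
\begin{proof}
The first claim follows from Theorem \ref{main}(b) and the representation of DR by interval orders. For the second, by Theorem \ref{main}(c) it suffices to show that a rule valid in all finite partial orders holds for every $c$ on $W$ satisfying P1--P3. Over a finitely generated language, every preferential consequence relation has a finite preferential model \cite{klm}. That is, there are a finite partial order $(V,\prec)$ and a map $\ell:V\to W$ with $c(S)=\ell(\min(\prec,\ell^{-1}(S)))$. Taking preimages under $\ell$ turns a counterexample for $c$ into a counterexample in $(V,\prec)$.
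\end{proof}

\bigskip

For any state $\Psi$ and distinct worlds $u,v$, put $u\prec_\Psi v$ iff $c_\Psi(\{u,v\})=\{u\}$. For an ordered state this is the representing order. For sets, $U\prec V$ means that every member of $U$ is below every member of $V$. A member of a set is {\em least} in it if it is below all the other members. Two sets are {\em nested} if one includes the other. To {\em place} $w$ is to revise by $\{w\}$.

\begin{lemma}\label{basic}
In any system, $\prec_\Psi$ is a partial order, $c_\Psi(S)\subseteq\min(\prec_\Psi,S)$, and:
\begin{tabbing}
XXXXXXX\=\kill
{\rm(Least)} \> If $b$ is $\prec_\Psi$-least in $B$, then $b$ is $\prec_{\Psi*B}$-least in $W$\\[0.1cm]
{\rm(Keep)} \> Given C$*$1--C$*$3: if $u\prec_\Psi v$, and $u\in B$ or $v\notin B$, then $u\prec_{\Psi*B}v$
\end{tabbing}
If $c_\Theta=c_\Phi\cup c_\Psi$, then ${\prec_\Theta}={\prec_\Phi}\cap{\prec_\Psi}$. If in addition $\Theta$ is ordered, then $\pred_\Phi(v)$ and $\pred_\Psi(v)$ are nested for every $v$.
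\end{lemma}
\begin{proof}
The inclusion follows from P2. Asymmetry is immediate. If $u\prec_\Psi v\prec_\Psi w$, then $c_\Psi(\{u,v,w\})=\{u\}$, so $u\prec_\Psi w$ by P3. For Least, we have $c_{\Psi*B}(W)=c_\Psi(B)=\{b\}$, and P3 applies. Keep is C$*$1--C$*$3 for $S=\{u,v\}$.

The claim about intersections is immediate. Finally, suppose that $x$ is below $v$ in $\Phi$ but not in $\Psi$, and $y$ is below $v$ in $\Psi$ but not in $\Phi$. Then $v\notin c_\Theta(\{v,x,y\})$, although neither $x$ nor $y$ is below $v$ in $\Theta$. So $\Theta$ is not ordered.
\end{proof}

\begin{restate}{Proposition \ref{intlow}}
In a system satisfying C$*$2 and EHI$_1$, every interval order on $W$ represents some state.
\end{restate}
\begin{proof}
By P0, P1, P3 and C$*$2, $c_{\Psi*\{w\}}(S)$ is $\{w\}$ if $w\in S$ and $c_\Psi(S)$ otherwise. Hence $c_{\Psi/\{w\}}(S)=c_\Psi(S)\cup(S\cap\{w\})$. Represent the interval order with all $2|W|$ endpoints distinct, widening the intervals slightly if necessary. Starting from any state, go through the endpoints in decreasing order, applying $*\{w\}$ at $r(w)$ and $/\{w\}$ at $l(w)$.

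Let $S\neq\varnothing$ and let $u$ have the least right endpoint in $S$. Just after $r(u)$, the value at $S$ is $\{u\}$. The remaining steps add exactly those $w\in S$ with $l(w)<r(u)$. These are the minimal members of $S$.
\end{proof}

\begin{lemma}\label{step}
Let $\prec$ and $\prec'$ be partial orders that agree on $B$ and on $W\setminus B$. Suppose that $\pred'(v)\subseteq\pred(v)$ for $v\in B$ and $\pred'(v)\supseteq\pred(v)$ for $v\notin B$. Then the change from $\prec$ to $\prec'$ satisfies C$*$1--C$*$4, and $\min(\prec,S)\cup\min(\prec',S)=\min({\prec}\cap{\prec'},S)$ for all $S$.
\end{lemma}
\begin{proof}
Agreement gives C$*$1 and C$*$2. A world $v\in S$ is minimal in $S$ iff $S\cap\pred(v)=\varnothing$. So non-minimal worlds outside $B$ stay non-minimal, giving C$*$3, and minimal worlds in $B$ stay minimal, giving C$*$4. The last claim holds because $S$ is disjoint from one of two nested sets iff it is disjoint from their intersection.
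\end{proof}

\begin{restate}{Proposition \ref{intup}}
The operations on interval assignments define a DP system that satisfies EHI$_1$.
\end{restate}
\begin{proof}
We have $M=\{b\in B: l(b)\leq e\}$. Let $M_0=\{b\in B:r(b)=e\}$, a non-empty subset of $M$. Revision by $B$ empties $\pred(v)$ for $v\in M$, and these sets contained no $B$-world. It leaves $\pred(v)$ unchanged for $v\in B\setminus M$, since $l(v)>e$. It adds $M_0$ to $\pred(v)$ for $v\notin B$. So the new minimal worlds are those of $M$, as required, and Lemma \ref{step} applies. The intersection of the old and new orders differs from the old one just in making the members of $M$ minimal. This is the order of $\Psi/B$, so EHI$_1$ holds.
\end{proof}

\begin{restate}{Proposition \ref{lex}}
The lexicographic system is a DP system that satisfies EHI$_\omega$.
\end{restate}
\begin{proof}
$\Psi*B$ puts the restriction of $\Psi$ to $B$ below its restriction to $W\setminus B$. It is thus a partial order whose minimal worlds form $c_\Psi(B)$, and Lemma \ref{step} applies. For each $v$, the sets $\pred_\Psi(v)$ and $\pred_{\Psi*X}(v)$ are nested and $\pred_{\Psi/X}(v)$ is the smaller one. In particular $\Psi/X$, as the intersection of two partial orders, is a partial order. A further revision applies the same inclusion-preserving map to all three sets. So they stand in the same relation after any sequence $\sigma$, which yields EHI$_\omega$ as in Lemma \ref{step}.
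\end{proof}

\bigskip

Two more lemmas prepare for Theorem \ref{univ}. Say that $Q$ {\em occurs weakly} in a system if it is isomorphic to a restriction of the relation $\prec_\Psi$ for some $\Psi$.

\begin{lemma}\label{weak}
For every partial order $Q$ with $n$ elements there is one, $Q^+$, with $2n$ elements such that $Q$ occurs in any system in which $Q^+$ occurs weakly.
\end{lemma}
\begin{proof}
For each $x\in Q$, add a new minimal element $t_x$ that lies below exactly those $y\in Q$ with $y\not\leq_Q x$. These $y$ form an upward closed set, so the result $Q^+$ is a partial order. Identify $Q^+$ with its copy in $\prec_\Psi$ and let $S\subseteq Q$. By Lemma \ref{basic}, $c_\Psi(S)\subseteq\min(<_Q,S)$.

Conversely, let $x$ be minimal in $S$ and put $T=S\cup\{t_x\}$. Every other member of $S$ is above $t_x$, so $c_\Psi(T)\subseteq\{x,t_x\}$. Since $t_x\not\prec_\Psi x$, we have $x\in c_\Psi(\{x,t_x\})$. So $x\in c_\Psi(T)$ by P3, and $x\in c_\Psi(S)$ by P2.
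\end{proof}

\begin{lemma}\label{barrier}
Assume C$*$1--C$*$3 and EHI$_2$, and suppose that some partial order $Q$ with $n$ elements does not occur weakly. Let $C$ be an $n$-element chain of $\prec_\Phi$. Then there are $D\subseteq C$, $x\in D$ and $y\in C\setminus D$ such that $y\prec_{\Phi*B}x$ for every $B$ with $B\cap C=D$.
\end{lemma}
\begin{proof}
Copy $Q$ onto $C$ so that the chain is a linear extension of it. Suppose that the claim fails. For each pair in $C$ with $y\prec_\Phi x$ but $y\not<_Qx$, we can then choose an input $B$ with $B\cap C=\{w:w\leq_Qx\}$ and $y\not\prec_{\Phi*B}x$. List these inputs as $B_1,\ldots,B_m$, and put $\Phi_0=\Phi$ and $\Phi_i=\Phi_{i-1}/B_i$. By EHI$_1$,
\[
{\prec_{\Phi_i}}={\prec_{\Phi_{i-1}}}\cap{\prec_{\Phi_{i-1}*B_i}}.
\]
Each $B_i\cap C$ is downward closed in $Q$, so by Keep every comparison of $Q$ survives every step. Repeated use of EHI$_2$ gives ${\prec_{\Phi_{i-1}*B_i}}\subseteq{\prec_{\Phi*B_i}}$, so the pair for which $B_i$ was chosen is absent from step $i$ onwards. Hence $\prec_{\Phi_m}$ restricts to $Q$ on $C$, a contradiction.
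\end{proof}

We call such a $D$ a {\em key} of $C$ at $\Phi$. If $B\cap C=D$ and $u\prec C\prec v$ before revision by $B$, then $u\prec v$ afterwards. Indeed, Keep preserves $u\prec y$ because $y\notin B$, and $x\prec v$ because $x\in B$.

\begin{restate}{Theorem \ref{univ}}
For every $n$ there is a number $f(n)$ such that, in every system with at least $f(n)$ worlds that satisfies C$*$1--C$*$3 and EHI$_\omega$, every partial order with $n$ elements occurs.
\end{restate}
\begin{proof}
By Lemma \ref{weak}, it suffices to prove this for weak occurrence. Let $Q$ be a partial order on $\{1,\ldots,n\}$, numbered so that $j<_Qi$ implies $j<i$. Assume for reductio that $Q$ does not occur weakly, so that Lemma \ref{barrier} is available. We construct a state in which it does. The construction draws on fresh worlds, which we count at the end.

We use Keep throughout without comment, mostly in this form: $u\prec v$ persists for as long as $v$ belongs to no input. To place a {\em wall} is to place $n$ fresh worlds in succession. They then form a chain below all other worlds.

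\medskip\noindent{\em Step 1: branches.}
Let $G$ be the union of disjoint sets $G_1,\ldots,G_n$, each with $n^n$ worlds, and fix an enumeration of $G$. Starting from any state, place a wall $C_g$ for each $g\in G$, and call the result $\Psi$. A {\em branch} is a set $\alpha\subseteq G$. Let $\Psi_\alpha$ result from $\Psi$ by placing the members of $\alpha$ in order. For $T\subseteq G$, let $\Phi_T$ result from $\Psi$ by going through $G$ in order, applying $*\{g\}$ if $g\in T$ and $/\{g\}$ otherwise. Applying EHI$_\omega$ repeatedly to the last remaining contraction gives, for every $\sigma$,
\begin{equation}\label{cube}
{\prec_{\Phi_T*\sigma}}=\bigcap_{\alpha\supseteq T}{\prec_{\Psi_\alpha*\sigma}}.
\end{equation}
We shall build a single sequence $\sigma$, one input at a time. Comparisons `in $\alpha$' refer to $\Psi_\alpha*\sigma$, for the part of $\sigma$ built so far.

A {\em face} is a set of branches of the form $\{\alpha:\alpha\supseteq T\}$ or $\{\alpha\}$. Suppose that an $n$-element set $C$ is a chain, ordered in the same way, in all branches of a face $F$. Apply Lemma \ref{barrier} to $\Phi_T*\sigma$ or $\Psi_\alpha*\sigma$, respectively, and call the resulting set $D$ a key of $C$ {\em for $F$}. By (\ref{cube}), the comparison $y\prec x$ supplied by the lemma holds in each branch of $F$. The remark after the lemma therefore applies in each branch separately:
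\begin{itemize}
\item[(Bar)] If the next input $B$ has $B\cap C=D$, and $u\prec C\prec v$ in some $\alpha\in F$, then $u\prec v$ in $\alpha$ after that input.
\end{itemize}
Keys are always chosen immediately before they are used.

\medskip\noindent{\em Step 2: bits.}
A {\em bit} is a world $g$ with a wall $C_g$, which is the same chain in all branches, and two designated sets of branches. In the branches of the first set, where we call $g$ {\em on}, we require $g\prec C_g$. In those of the second, where we call it {\em off}, we require $C_g\prec g$. Nothing is required in the other branches. Distinct bits and their walls share no worlds, and a bit is unaffected by inputs that avoid it and its wall. At the outset, each $g\in G$ is a bit that is on if $g\in\alpha$ and off otherwise.

Given a set $S$ of bits and a fresh world $h$, we {\em load $S$ at $h$} as follows.
\begin{enumerate}
\item Place a wall $E$, then a wall $C'_g$ for each $g\in S$, and then $h$. Now $h\prec C'_g\prec E\prec C_g$ in every branch.
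\item For each $g\in S$ in turn, revise by $\{g\}\cup D$, where $D$ is a key of $C_g$ for the face of all branches.
\end{enumerate}
Where $g$ is on, it is least in its input and so becomes least in $W$. Where it is off, we have $E\prec C_g\prec g$, so Bar gives $E\prec g$. After loading, therefore, in every branch:
\begin{itemize}
\item[(L1)] the members of $S$ that are on form a chain below $h$, ordered in reverse of the order in which they were treated;
\item[(L2)] each $g\in S$ that is off satisfies $h\prec C'_g\prec E\prec g$.
\end{itemize}

\medskip\noindent{\em Step 3: gates.}
Let $R_1,\ldots,R_m$ be disjoint $n$-element subsets of $G$, with union $S$. We claim that we can create a new bit $v$ that is on if $\alpha\cap S=\varnothing$ and off if $\alpha$ includes some $R_j$, while all existing bits remain bits with the same designated branches.

Load $S$ at a fresh world $v$ and then place a wall $C_v$. By L1, $R_j$ is the same chain in all branches $\alpha\supseteq R_j$. Let $D_j$ be a key of $R_j$ for that face, and $D_0$ a key of $E$ for the face of all branches. Revise by
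\[
B=\{v\}\cup D_0\cup D_1\cup\cdots\cup D_m.
\]
If $\alpha\cap S=\varnothing$, then $v$ was least in $B$ by L2, so now $v\prec C_v$. If $\alpha\supseteq R_j$, then we had $C_v\prec R_j\prec v$, so now $C_v\prec v$ by Bar. Thus $v$ is the required bit.

Each $g\in S$ takes $C'_g$ as its new wall. Where $g$ is on, we had $g\prec v\prec C'_g$, and $g\prec C'_g$ persists since $B$ avoids $C'_g$. Where $g$ is off, we had $C'_g\prec E\prec g$, and Bar gives $C'_g\prec g$. The other bits and their walls were in no input. This proves the claim.

\medskip\noindent{\em Step 4: thresholds.}
For $1\leq i\leq n$, put $\theta_i=n^{n-i}$ and
\begin{align*}
\On_i&=\{\alpha: |G_p\setminus\alpha|<\theta_i\text{ for some }p\geq_Qi\},\\
\Off_i&=\{\alpha: |G_p\setminus\alpha|\geq n\theta_i\text{ for all }p\geq_Qi\}.
\end{align*}
These sets have two properties:
\begin{itemize}
\item[(T1)] If $j<_Qi$, then every branch is in $\On_j\cup\Off_i$.
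\item[(T2)] If $j\not\leq_Qi$, then some branch is in $\On_i\cap\Off_j$.
\end{itemize}
For T1, if $\alpha\notin\Off_i$, then some $p\geq_Qi>_Qj$ has $|G_p\setminus\alpha|<n\theta_i\leq\theta_j$. For T2, take $\alpha=G_i$. It lies in $\On_i$, and each $p\geq_Qj$ differs from $i$, so $|G_p\setminus\alpha|=n^n\geq n\theta_j$.

Now fix $i$ and $\alpha\in\Off_i$. For each $p\geq_Qi$, choose $\theta_i$ disjoint $n$-element subsets of $G_p\setminus\alpha$. Apply Step 3 to all these subsets together. The new bit is on in $\alpha$. It is off in every $\beta\in\On_i$: for some $p\geq_Qi$, $\beta$ omits fewer than $\theta_i$ members of $G_p$, and so includes one of the chosen subsets.

Do this $n$ times for every $i$ and every $\alpha\in\Off_i$. We obtain disjoint sets $R_{i,\alpha}$ of $n$ bits each, whose members are on in $\alpha$ and off throughout $\On_i$. Let $S_i=\bigcup_{\alpha\in\Off_i}R_{i,\alpha}$.

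\medskip\noindent{\em Step 5: assembling $Q$.}
For $i=n,\ldots,1$, load $S_i$ at a fresh world $h_i$. When all loading is complete, revise for $i=n,\ldots,1$ by
\[
B_i=\{h_i\}\cup\bigcup_{\alpha\in\Off_i}D_{i,\alpha},
\]
where $D_{i,\alpha}$ is a key of $R_{i,\alpha}$ for the face $\{\alpha\}$. This completes $\sigma$.

No input between the loading of $S_i$ and $B_i$ meets $S_i\cup\{h_i\}$. So just before $B_i$, L1 and L2 give the following. In each $\alpha\in\Off_i$, the set $R_{i,\alpha}$ is a chain below $h_i$, so its key exists. In each branch in $\On_i$, we have $h_i\prec S_i$, so $B_i$ makes $h_i$ least in $W$. Since $h_i$ is in no input after $B_i$, at the end we have, for $j\neq i$:
\begin{itemize}
\item[(a)] If $j<i$ and $\alpha\in\On_j$, then $h_j\prec h_i$ in $\alpha$.
\item[(b)] If $\alpha\in\Off_i$, and either $j<i$ or $\alpha\in\On_j$, then $h_j\prec h_i$ in $\alpha$.
\end{itemize}
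For (a), $B_j$ comes after $B_i$ and makes $h_j$ least. For (b), $h_j$ was made least at some time between the loading of $S_i$ and $B_i$: by being placed, if $j<i$, and by $B_j$, if $j>i$ and $\alpha\in\On_j$. So $h_j\prec R_{i,\alpha}\prec h_i$ just before $B_i$, and Bar applies.

If $j<_Qi$, then T1, (a) and (b) give $h_j\prec h_i$ in every branch. If $j\not\leq_Qi$, then T2 and (b), with the indices exchanged, give a branch in which $h_i\prec h_j$, and so $h_j\not\prec h_i$. By (\ref{cube}), the restriction of $\prec_{\Phi_\varnothing*\sigma}$ to $\{h_1,\ldots,h_n\}$ is a copy of $Q$. This is the desired contradiction.

It remains to count. We have $|G|=n^{n+1}$. Step 3 was applied at most $n^22^{|G|}$ times, each time using at most $n(|G|+2)+1$ fresh worlds. Step 1 used $n|G|$ worlds besides $G$, and Step 5 used $n(|S_i|+1)+1$ for each $i$. The total is bounded by a function of $n$.
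\end{proof}

\begin{restate}{Theorem \ref{two}}
In a system of ordered states with at least $2n+4$ worlds that satisfies C$*$1--C$*$3 and EHI$_2$, every partial order with $n$ elements occurs.
\end{restate}
\begin{proof}
For ordered states, occurrence and weak occurrence coincide. Suppose that some $n$-element order does not occur, so that keys exist. By EHI$_2$ and Lemma \ref{basic}, for all $\Theta$, $Y$, $B$ and $v$:
\begin{itemize}
\item[(N)] $\pred_{\Theta*B}(v)$ and $\pred_{\Theta*Y*B}(v)$ are nested.
\end{itemize}
By placing worlds, obtain a state $\Psi$ with
\[
u\prec C\prec t\prec C'\prec s\prec z,
\]
where $C$ and $C'$ are $n$-element chains. Let $X=\{s,t\}$. In $\Psi*X$, the world $t$ is least.

We first show that $s\not\prec u$ in $\Psi*X$. Suppose otherwise, and let $B$ consist of $s$ and a key of $C'$ at $\Psi$. In $\Psi*B$ we have $u\prec t\prec s$, by Keep and the property of keys. In $\Psi*X$ we have $s\prec u\prec C'$, so $s$ is least in $B$. Hence $s\prec t\prec u$ in $\Psi*X*B$. This violates N at $t$.

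So in $\Psi*X$, $u$ has $t$ but not $s$ below it. In $\Psi*\{s\}*X$, it has $s$ below it, and hence by N also $t$. Put $\Theta=\Psi*\{s\}*\{z\}$. By Keep, $u\prec z$ in $\Psi*\{s\}*X$, whereas $z\prec u$ in $\Theta*X$. By N again, $t\prec u$ in $\Theta*X$.

In $\Theta$ we have $z\prec s\prec u\prec C\prec t$. Let $B$ now consist of $t$ and a key of $C$ at $\Theta$. In $\Theta*B$ we have $z\prec s\prec t$. In $\Theta*X$, the world $s$ is least and $t\prec u\prec C$, so $t$ is least in $B$. Hence $t\prec s\prec z$ in $\Theta*X*B$. This violates N at $s$.
\end{proof}

\begin{restate}{Theorem \ref{finite}}
For $1\leq k<\omega$, the rule F$_k$ is $k$-compatible.
\end{restate}
\begin{proof}
{\em The system.} Let $c$ satisfy P1--P3. For a world $w$, let $c^w(S)$ be $\{w\}$ if $w\in S$ and $c(S)$ otherwise. Put $N_B(c)=\bigcup_{w\in c(B)}c^w$. Each $c^w$ satisfies P1--P3, and unions preserve these postulates, so $N_B(c)$ satisfies them. Explicitly, with $M=c(B)$,
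\[
N_B(c)(S)=\begin{cases}M&\text{if }M\subseteq S,\\ c(S)\cup(M\cap S)&\text{otherwise.}\end{cases}
\]
Call $(c,c')$ a {\em $B$-step} if $c'(W)=c(B)$ and the change from $c$ to $c'$ satisfies C$*$1--C$*$4 for $B$. Then $(c,N_B(c))$ is a $B$-step. For C$*$1, if $S\subseteq B$, then $M\cap S\subseteq c(S)$ by P2, and if also $M\subseteq S$, then $c(S)=M$ by P3. The other conditions can be read off the formula. It is also immediate that the componentwise union of two $B$-steps is a $B$-step.

A state consists of an initial tpo, which we hold fixed, and a word $\pi$ in the letters $*B$ and $/B$. The operations append letters. Define $c_\pi$ by recursion, first on the number of contraction letters and then on length:
\begin{itemize}
\item[(i)] For the empty word $\varepsilon$, $c_\varepsilon$ is given by the initial tpo.
\item[(ii)] If $\pi=\rho\,(/X)\,\sigma$, where $\sigma$ consists of fewer than $k$ revision letters, then $c_\pi=c_{\rho\sigma}\cup c_{\rho(*X)\sigma}$.
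\item[(iii)] Otherwise $\pi$ has the form $\rho\,(*B)$, and $c_\pi=N_B(c_\rho)$.
\end{itemize}
The belief set of $\pi$ has the models $c_\pi(W)$. Every pair $(c_\pi,c_{\pi(*B)})$ is a $B$-step. This is clear if $\pi(*B)$ falls under (iii). If it falls under (ii), so does $\pi$, and by induction the pair is a union of two $B$-steps. We thus have a DP system containing all tpos, and (ii) gives EHI$_k$.

\medskip\noindent{\em A formula for $\ll$.} Recall that $X\ll Y$ holds for $c$ iff $c(X\cup Y)\cap Y=\varnothing$. It holds for a union iff it holds for both components. It holds for $N_B(c)$ iff
\begin{equation}\label{rec}
M\cap Y=\varnothing,\text{ and either }M\subseteq X\text{ or }X\ll Y\text{ holds for }c.
\end{equation}
A {\em run} of $\pi$ is a set $\alpha$ of positions in $\pi$ that contains all positions of revision letters. For $t\in\alpha$, let $s$ be the $k$th largest member of $\alpha\cap[1,t]$, or $1$ if there are fewer than $k$ members. Take the first $t$ letters of $\pi$. Turn each contraction letter $/X$ whose position is in $[s,t]$ into $*X$ if that position is in $\alpha$, and delete it otherwise. Let $M(\alpha,t)$ be the set of models of the belief set of the resulting word. This set is non-empty. For fixed $\pi$ it depends only on $\alpha\cap[1,t]$, and only on the $k$ largest members of that set if there are at least $k$.

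Let $\tau_\alpha(Y)$ be the last $t\in\alpha$ for which $M(\alpha,t)$ meets $Y$, or $0$ if there is none. Write $X\ll_\alpha Y$ iff
\begin{itemize}
\item[] $M(\alpha,t)\subseteq X$ for some $t\in\alpha$ with $t>\tau_\alpha(Y)$, or else $\tau_\alpha(Y)=0$ and $X\ll Y$ holds for $c_\varepsilon$.
\end{itemize}
We claim that $X\ll Y$ holds for $c_\pi$ iff $X\ll_\alpha Y$ for all runs $\alpha$ of $\pi$. The proof follows the recursion, and case (i) is trivial.

In case (ii), let $p$ be the position of the displayed contraction letter. The runs of $\pi$ that omit $p$ correspond to the runs of the first word on the right, and those that contain $p$ to the runs of the second. The correspondence preserves the sets $M(\alpha,t)$. This is clear for $t<p$. For $t\geq p$, fewer than $k$ positions follow $p$, so $s\leq p$ and the letter at $p$ is resolved in the same way on both sides.

In case (iii), $\pi$ has no contraction letter or ends in $k$ revision letters. So at the last position $t$ we have $M(\alpha,t)=c_\rho(B)$ for every run. Adding this position changes each $\ll_\alpha$ according to (\ref{rec}), with the same $M$. The claim follows.

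\medskip\noindent{\em The rule.} Suppose that sets $X_0,\ldots,X_k$ and $Y_0,\ldots,Y_k$ violate F$_k$ at $\pi$. The premises hold in every run, and there are runs $\alpha,\beta$ with $X_0\not\ll_\alpha Y_k$ and $Y_0\not\ll_\beta X_k$. By symmetry, we may assume that $q:=\tau_\alpha(Y_k)\geq\tau_\beta(X_k)$.

Suppose that $q=0$. Then no $M(\alpha,t)$ is included in $X_0$, and no $M(\beta,t)$ in $Y_0$. So for $c_\varepsilon$ we have $X_0\ll X_k$, $Y_0\ll Y_k$, $X_0\not\ll Y_k$ and $Y_0\not\ll X_k$. In particular, $X_k$ and $Y_k$ are non-empty. Writing $\kappa$ for the least rank of a member of a set in the initial tpo, we get $\kappa(X_0)<\kappa(X_k)\leq\kappa(Y_0)<\kappa(Y_k)\leq\kappa(X_0)$, which is impossible.

Suppose that $q>0$. Let $\gamma$ be the run that agrees with $\alpha$ up to and including $q$, and with $\beta$ afterwards. Then $\tau_\gamma(Y_k)\geq q$. Since $Y_{k-1}\ll_\gamma Y_k$, there is $t_{k-1}>q$ with $M(\gamma,t_{k-1})\subseteq Y_{k-1}$, and so $\tau_\gamma(Y_{k-1})\geq t_{k-1}$. Continuing, we find $q<t_{k-1}<\cdots<t_0$ in $\gamma$ with $M(\gamma,t_i)\subseteq Y_i$. The $k$ largest members of $\gamma\cap[1,t_0]$ therefore exceed $q$, and are also the $k$ largest members of $\beta\cap[1,t_0]$. Hence $M(\beta,t_0)\subseteq Y_0$. As $t_0>\tau_\beta(X_k)$, this gives $Y_0\ll_\beta X_k$, a contradiction.
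\end{proof}

\begin{restate}{Theorem \ref{unique}}
A system whose states are exactly the partial orders on $W$, each representing its own function $c_\Psi$, has neutral revision and satisfies EHI$_2$ iff it is the lexicographic system.
\end{restate}
\begin{proof}
The lexicographic system is neutral, and Proposition \ref{lex} gives EHI$_2$. For the converse, regard states as sets of pairs. By EHI$_2$ and Lemma \ref{basic}, we have $\Psi/X=\Psi\cap(\Psi*X)$, the sets $\pred_\Psi(v)$ and $\pred_{\Psi*X}(v)$ are nested, and
\begin{equation}\label{mono}
(\Psi/X)*B\subseteq(\Psi*B)\cap(\Psi*X*B).
\end{equation}

{\em (a) In $\Psi*B$, all of $B$ is below all of $W\setminus B$.} Contraction only removes comparisons, and $w$ is minimal in $\Psi/\{w\}$. Applying $/\{w\}$ for every $w$ thus leads to the empty order $\Omega$, and (\ref{mono}) gives $\Omega*B\subseteq\Psi*B$. The minimal worlds of $\Omega*B$ are those of $B$, so each $v\notin B$ is above some member of $B$ there. The permutations that move only members of $B$ fix $\Omega$, $B$ and $v$. By neutrality, $v$ is above all of $B$.

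Now let $u\neq v$ be both inside or both outside $B$.

{\em (b) If $u\prec_\Psi v$, then $u\prec_{\Psi*B}v$.} In $\Psi*\{u,v\}$ the world $v$ is not minimal, so by (a) its only predecessor is $u$. The same then holds in $\Phi=\Psi/\{u,v\}$. Since $v\notin c_\Phi(B)$, the set $\pred_{\Phi*B}(v)$ is non-empty. It is nested with $\{u\}$, so it contains $u$. By (\ref{mono}), $u\prec_{\Psi*B}v$.

{\em (c) If $u\not\prec_\Psi v$, then $u\not\prec_{\Psi*B}v$.} Let $X=\pred_\Psi(v)\cup\{v\}$. This set is downward closed, so $\Psi\subseteq\Psi*X$ by (a) and (b), and hence $\Psi/X=\Psi$. By (\ref{mono}), $\Psi*B\subseteq\Psi*X*B$. Since $u\notin X$, (a) gives $v\prec u$ in $\Psi*X$, and (b) gives the same in $\Psi*X*B$. So $u\not\prec_{\Psi*B}v$.

By (a)--(c), revision is lexicographic. The equation $\Psi/B=\Psi\cap(\Psi*B)$ then determines contraction.
\end{proof}

\end{document}
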